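# Optimal Bayesian Networks on Cluster Trees: A Short Proof by Deletion and Reinsertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a Bayesian network of maximal score is hard because the parent sets, although scored separately, must together form an acyclic graph. Friedman, Nachman and Pe'er showed that the problem can be solved in time $O(2^k\cdot(c+1)!\cdot|J|)$ when each variable has at most $k$ candidate parents and the candidate graph comes with a tree of $|J|$ clusters of size at most $c$. Their argument combines optimal partial networks across separators.

We give a short, self-contained proof that uses no partial networks. It deletes one variable at a time, and rests on the fact that a deleted element can be put back into a list directly after its predecessor. The proof gives the stronger bound $O((c+1)!\cdot|J|)$.

## 1 Introduction

Score-based learning of a Bayesian network asks for an acyclic graph that maximizes a sum of local scores. The problem is NP-hard [4], so efficient exact methods need structural assumptions. In their paper on the "sparse candidate" algorithm, Friedman, Nachman and Pe'er [8] confine the parents of each variable to a small candidate set, and assume that these sets fit into a tree of small clusters. Their Theorem 5.8 states that the time needed to find an optimal network is then linear in the number of clusters.

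Their argument tracks directed paths. It defines when the paths of a partial network respect an order on a separator. It then uses three facts: two acyclic networks that respect the same order have an acyclic union, trying every order gives an optimum, and the optima of subtrees satisfy a recurrence. These are Propositions 5.4, 5.5 and 5.7 of [8], whose verification is largely left to the reader.

Later work follows two approaches. The first records reachability among the variables of a cluster. Ordyniak and Szeider [11] use it under a weaker structural assumption and with a different time bound, and Ganian and Korchemna [9] use it for additive scores. The second records an order of the cluster. Bonamy et al. [2] do this for directed feedback sets. Dabrowski et al. [6] treat satisfiability of order constraints, among others, through a general "patchwork" property for gluing solutions. In both approaches a table entry describes the partial solutions of a whole subtree, and the proof must show that this description remains correct when subtrees are extended and joined.

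Our proof avoids that obligation by allowing the tables to be *arbitrary*. We maximize a sum of tables, each of which sees an order only through one cluster. Deleting a variable, or merging a leaf into its neighbor, gives a smaller problem of the same kind. The only nontrivial step is to reinsert one variable.

The ingredients are classical. The reduction from networks to orders goes back to Buntine [3] and to Cooper and Herskovits [5], and is the basis of the search method of Teyssier and Koller [13]. Tables of best parent sets are standard in exact learning (e.g., [12]). Our two reductions are the hypergraph reductions of Graham [10] and of Yu and Özsoyoğlu [14], applied to tables as in variable elimination [1, 7]. Ordinary variable elimination does not give the bound directly, since taking the positions of the $n$ variables as unknowns produces tables of size $n^c$. Reinsertion, which is the one-point case of amalgamation of linear orders, is what allows tables of size $c!$. No result from these works is assumed below.

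Section 2 states the problem. Section 3 contains the entire proof, and Section 4 compares it with the earlier arguments.

## 2 Background: Candidate Sets and Cluster Trees

Let $\mathcal X$ be a finite, nonempty set of variables. We consider the combinatorial problem of [8, Section 5.2].

**Input:** For each $X\in\mathcal X$, a set $C_X\subseteq\mathcal X\setminus\{X\}$ of at most $k$ candidates, and a real weight $w(X,\mathbf P)$ for each $\mathbf P\subseteq C_X$.

**Output:** An acyclic digraph $G$ on $\mathcal X$, with parent sets $\mathbf{Pa}^G(X)\subseteq C_X$, that maximizes
$$W[G]=\sum_{X\in\mathcal X} w(X,\mathbf{Pa}^G(X)).$$

We call such a graph an *optimal network*.

**Definition 2.1:** A *cluster tree* is a tree with vertex set $J$, together with *clusters* $U_j\subseteq\mathcal X$ for $j\in J$, such that:

- each family $\{X\}\cup C_X$ is contained in some cluster;
- a variable that lies in two clusters lies in every cluster on the path between them (the *running intersection property*). ∎

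As in [8], the cluster tree is given, and $c=\max_j|U_j|$. Assign each variable to one cluster that contains its family, and let $A_j\subseteq U_j$ be the set of variables assigned to $U_j$. Array accesses and arithmetic on weights and indices have unit cost.

An *order* of a set is a list of its elements without repetition, so the empty set has exactly one order. For an order $\pi$, we write $\pi|U$ for its sublist on $U$, and $\mathrm{Pre}_\pi(X)$ for the set of elements listed before $X$.

## 3 The "Delete and Reinsert" Algorithm

We first restate the problem in terms of orders, then solve it by two reductions, and finally count operations.

### 3.1 From Networks to Orders

The best weight that $X$ can obtain with parents in $\mathbf Y$ is
$$b(X,\mathbf Y)=\max\{w(X,\mathbf P):\mathbf P\subseteq \mathbf Y\cap C_X\}.$$
For an order $\pi$ of $\mathcal X$, put $\Phi(\pi)=\sum_X b(X,\mathrm{Pre}_\pi(X))$. Let $G_\pi$ be a graph in which each $X$ has a parent set attaining $b(X,\mathrm{Pre}_\pi(X))$.

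**Proposition 3.1:** *If $\pi$ maximizes $\Phi$, then $G_\pi$ is an optimal network.*

**Proof:** All edges of $G_\pi$ point forward in $\pi$, so $G_\pi$ is acyclic. Any competing network $G$ has a topological order $\rho$, and $W[G]\le\Phi(\rho)\le\Phi(\pi)=W[G_\pi]$. ∎

For $X\in A_j$, the restriction $\pi|U_j$ tells us which candidates of $X$ precede it. These restrictions therefore suffice to construct $G_\pi$, and
$$\Phi(\pi)=\sum_{j\in J}F_j(\pi|U_j),\tag{1}$$
where, for each order $\sigma$ of $U_j$,
$$F_j(\sigma)=\sum_{X\in A_j}b(X,\mathrm{Pre}_\sigma(X)).\tag{2}$$

We can now forget where the tables $F_j$ came from, and solve the following problem.

**Maximal Order**

**Input:** A tree of sets $U_j$ with the running intersection property, and for each $j$ an arbitrary real table $F_j$ on the orders of $U_j$.

**Output:** The restrictions $\sigma_j=\pi|U_j$ of one order $\pi$ of $V=\bigcup_jU_j$ that maximizes (1).

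### 3.2 Two Reductions

If there is only one cluster, we take the best entry of its table. Otherwise, let $j$ be a leaf and let $p$ be its neighbor. Exactly one of the following cases holds.

**Merge.** Suppose that $U_j\subseteq U_p$. Replace each entry $F_p(\sigma)$ by $F_p(\sigma)+F_j(\sigma|U_j)$, and remove the leaf. Neither $V$ nor $\Phi$ changes. A solution of the new instance thus gives a solution of the old one, by setting $\sigma_j=\sigma_p|U_j$.

**Delete.** Suppose that there is a variable $X\in U_j\setminus U_p$. Every path out of $j$ passes through $p$, so $X$ lies in no other cluster. Replace $U_j$ by $U'=U_j\setminus\{X\}$, and $F_j$ by
$$F'(\tau)=\max\{F_j(\sigma):\sigma|U'=\tau\}.\tag{3}$$
For each order $\tau$ of $U'$, record an order $\mathrm{best}(\tau)$ of $U_j$ that attains this maximum.

**Proposition 3.2:** *A solution of the instance produced by Delete becomes a solution of the old instance when its order $\tau$ of $U'$ is replaced by $\mathrm{best}(\tau)$.*

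**Proof:** Let $V'=V\setminus\{X\}$ and let $\Phi'$ be the new objective. The given solution consists of the restrictions of an order $\pi'$ of $V'$ that maximizes $\Phi'$. In particular, $\tau=\pi'|U'$.

Insert $X$ into $\pi'$ directly after its immediate predecessor in $\mathrm{best}(\tau)$, or at the front if it has none. The resulting order $\pi$ satisfies $\pi|U_j=\mathrm{best}(\tau)$. It agrees with $\pi'$ on all other clusters, since they do not contain $X$. Hence $\Phi(\pi)=\Phi'(\pi')$. For every order $\rho$ of $V$, equation (3) now gives
$$\Phi(\rho)\le\Phi'(\rho|V')\le\Phi'(\pi')=\Phi(\pi).\qquad∎$$

Removing a variable or a leaf preserves the running intersection property. We may therefore apply the reductions until one cluster remains, solve that instance, and undo the reductions in reverse. By Proposition 3.1, this procedure, shown in Figure 1, returns an optimal network. The global order $\pi$ appears only in the proof; the algorithm handles just its restrictions.

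---

**Input:** Candidate sets, weights, and a cluster tree.

**Output:** An optimal network.

1. Compute the tables (2).
2. While more than one cluster remains, take a leaf $j$ with neighbor $p$. **Delete** each variable of $U_j\setminus U_p$, and then **Merge** $j$ into $p$.
3. Give the last cluster an order that maximizes its table.
4. Undo the reductions, last first. For a Merge, set $\sigma_j\leftarrow\sigma_p|U_j$. For a Delete, set $\sigma_j\leftarrow\mathrm{best}(\sigma_j)$.
5. For each $j$, give each $X\in A_j$ a parent set attaining $b(X,\mathrm{Pre}_{\sigma_j}(X))$.

Figure 1: The *Delete and Reinsert* algorithm

---

**Example 3.3:** Let the candidate edges form the cycle $X_1\to X_2\to X_3\to X_4\to X_1$. Let $X_i$ have weight $i$ with its candidate as a parent, and $0$ without it. Take $U_1=\{X_1,X_2,X_3\}$ and $U_2=\{X_1,X_3,X_4\}$. Deleting $X_2$ gives $F'(X_1X_3)=5$, attained by $X_1X_2X_3$, and $F'(X_3X_1)=3$. After the merge, the best order of $U_2$ is $X_1X_3X_4$, with value $9$. Reinserting $X_2$ after $X_1$ gives the network that omits only the edge $X_4\to X_1$. ∎

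### 3.3 Running Time

Store a table on the orders of an $s$-element set, $s\ge1$, as a prefix tree. This tree has fewer than $3\cdot s!$ nodes with $s$ slots each. Creating or scanning it takes time $O(s\cdot s!)$, and one access takes time $O(s)$. We charge the work to clusters.

*Building a table.* Tabulate $b(X,\mathbf Y)$ for all $X\in A_j$ and $\mathbf Y\subseteq U_j$, directly from the definition. There are at most $c\,2^c$ values, each a maximum of at most $2^c$ weights. This takes time $O(c\,4^c)=O(c\cdot c!)$, because $4^c/c!\le e^4$. Each entry of (2) is then computed in time $O(c)$, by reading $\sigma$ from left to right and keeping the elements already read as a bit mask. The total is $O(c\cdot c!)$.

*Deleting variables.* A deletion from a cluster of current size $s$ is one scan of its table. Each size occurs at most once for a given cluster, so all its deletions together take time at most a constant multiple of
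$$\sum_{s=1}^{c}s\cdot s!=(c+1)!-1.$$

*Removing the cluster.* Each cluster is either merged into its neighbor or used in step 3. Either takes one scan of a table, in time $O(c\cdot c!)$.

*Remaining work.* One traversal of the tree supplies the sequence of leaves. Finding $A_j$ and $U_j\setminus U_p$, and carrying out step 4, take time polynomial in $c$ per cluster. Step 5 takes time $O(c\,2^c)$ per cluster.

Every cluster is thus charged $O((c+1)!)$, which proves the following.

**Theorem 3.4:** *Given a cluster tree with $|J|$ clusters of size at most $c$, an optimal network can be found in time $O((c+1)!\cdot|J|)$. In particular, it can be found in time $O(2^k\cdot(c+1)!\cdot|J|)$, which is Theorem 5.8 of [8].*

## 4 Conclusion

We have proved the cluster-tree theorem under its original hypotheses, including recovery of the network and the cost of table access. The computation is a close relative of the one in [8], since both pass tables indexed by orders inward from the leaves. The factor $2^k$ disappears just by tabulating best parent sets in advance.

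The main gain is in the proof of correctness. Acyclicity is settled once, in Proposition 3.1, before the tree is used. There is then no need to consider paths that respect an order, cycles that cross a separator, or a recurrence for optima of subtrees, as in [8]. Nor is there a normal form for the tree, with an invariant to check at introduce, forget and join nodes, as in [6, 11]. Where those arguments join two partial solutions, ours adds two tables and leaves the objective unchanged. What remains is the single insertion in Proposition 3.2.

Since Section 3.2 allows arbitrary tables, it also applies to other sums of local ordering scores. Maximum-weight acyclic subgraph and weighted betweenness are examples, provided that each arc or triple lies in a cluster.

## References

[1] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[2] M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała, and M. Wrochna. On directed feedback vertex set parameterized by treewidth. In *WG '18*, 2018. arXiv:1707.01470.

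[3] W. Buntine. Theory refinement on Bayesian networks. In *UAI '91*, pp. 52–60, 1991.

[4] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, 1996.

[5] G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347, 1992.

[6] K. K. Dabrowski, P. Jonsson, S. Ordyniak, and G. Osipov. Solving infinite-domain CSPs using the patchwork property. In *AAAI '21*, 2021. Full version: arXiv:2107.01428.

[7] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113:41–85, 1999.

[8] N. Friedman, I. Nachman, and D. Pe'er. Learning Bayesian network structure from massive datasets: The "sparse candidate" algorithm. In *UAI '99*, 1999. arXiv:1301.6696.

[9] R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. In *NeurIPS '21*, 2021. arXiv:2602.10253.

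[10] M. H. Graham. On the universal relation. Technical report, University of Toronto, 1979.

[11] S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *J. Artificial Intelligence Research*, 46:263–302, 2013. arXiv:1402.0558.

[12] T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *UAI '06*, 2006.

[13] M. Teyssier and D. Koller. Ordering-based search: A simple and effective algorithm for learning Bayesian networks. In *UAI '05*, 2005. arXiv:1207.1429.

[14] C. T. Yu and M. Z. Özsoyoğlu. An algorithm for tree-query membership of a distributed query. In *COMPSAC '79*, 1979.
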